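# On the densities that can join a one-dimensional Gaussian mixture without extra modes

Claude

*Autonomous unpublished manuscript*

## Abstract

Carreira-Perpiñán and Williams proved that a mixture of $M$ Gaussians on the line has at most $M$ modes. We determine how far the class of components can be enlarged within the continuous densities. Let $\mathcal G$ consist of the continuous densities of variables $\mu+\sigma Z+AE$, where $Z$ is standard normal, $E$ is standard exponential, $A$ is an arbitrary real random variable, and the three are independent. We prove that every mixture of $M$ members of $\mathcal G$ has at most $M$ modes. Conversely, one copy of any other continuous density can be mixed with Gaussians so as to give more modes than components.

We also consider location-scale mixtures of a single kernel. If its Fourier transform decays faster than every power and all its exponential moments are finite, then the bound holds only for the Gaussian. Every other such kernel has mixtures with $(1+c)M$ modes for large $M$, where $c>0$ depends on the kernel. With exponential tails this uniqueness fails.

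**Keywords:** Number of modes, Gaussian mixtures, scale space, exponentially modified Gaussian, bell-shaped functions.

## 1 Introduction

Carreira-Perpiñán and Williams (2003) conjectured that an isotropic Gaussian mixture has no more modes than components. The conjecture is now known to fail in dimension two and higher (see Edelsbrunner et al., 2013; Améndola et al., 2020). In one dimension it is their theorem 2.3. They showed by example that the theorem fails for some other kernels, and suggested that certain non-Gaussian kernels might nevertheless typically obey it.

We ask which densities can be admitted as components alongside the Gaussians. It is not evident that there is a largest admissible class, since two densities might each be compatible with the Gaussians but not with each other. We show that a largest class exists and describe it. It is infinite-dimensional and contains the exponentially modified Gaussian and normal–Laplace densities. It excludes the logistic and Student $t$ densities.

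Section 2 states the results and proves the upper bound, and section 3 reviews related work. Section 4 constructs a counterexample for every continuous density outside the class. Section 5 treats mixtures of a single kernel.

## 2 The results

All densities are continuous probability densities on $\mathbb R$ unless stated otherwise, and all mixing weights are positive. We omit normalising constants where they are irrelevant.

We say that a continuous function $f$ has *at least $k$ modes* if there are points
$$a_1<b_1<c_1\le a_2<b_2<c_2\le\dots\le a_k<b_k<c_k\qquad\text{with}\qquad f(b_i)>\max\{f(a_i),f(c_i)\}.$$
For a nonconstant analytic function this counts the local maxima. The property survives adding a constant. It also survives any sufficiently small change of $f$ at these finitely many points, a fact we use repeatedly.

Let $\mathcal G$ be the class of continuous densities of variables
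$$\mu+\sigma Z+AE,\qquad \mu\in\mathbb R,\quad \sigma\ge0, \tag{1}$$
where $Z\sim\mathcal N(0,1)$, $E$ is exponential with mean 1, $A$ is any real random variable, and $Z,E,A$ are independent. The choice $A=0$ gives the Gaussians. A constant $A$ gives the exponentially modified Gaussians. An $A$ with one positive and one negative value gives, for suitable probabilities, the normal–Laplace densities (Reed and Jorgensen, 2004).

**Theorem 2.1.** *A mixture of $M$ members of $\mathcal G$ has at most $M$ modes. Each component may have its own $\mu$, $\sigma$ and law of $A$.*

**Theorem 2.2.** *Let $K\notin\mathcal G$ be a continuous density. Then for some $M$ there is a mixture of one copy of $K$ and $M-1$ Gaussians with at least $M+1$ modes.*

Thus a class of continuous densities that contains the Gaussians obeys the mode bound if and only if it is contained in $\mathcal G$.

Call $K$ *smooth* if its Fourier transform satisfies $\hat K(\xi)=O(|\xi|^{-r})$ as $|\xi|\to\infty$, for every $r$. This holds whenever all derivatives of $K$ exist and are integrable.

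**Theorem 2.3.** *Let $K$ be a smooth non-Gaussian density with $\int e^{ax}K(x)\,dx<\infty$ for all real $a$. Then there is $c>0$ such that, for all large $M$, some mixture of $M$ components $\sigma_m^{-1}K((x-\mu_m)/\sigma_m)$ has at least $(1+c)M$ modes.*

The tail condition cannot be weakened to exponential decay. The normal–Laplace kernel is smooth and has exponential tails, and by theorem 2.1 it obeys the bound.

### 2.1 A second exponential variable is too many

Let $K(x)=xe^{-x}$ for $x>0$ and $K(x)=0$ otherwise, the density of a sum of two exponential variables. Put
$$p(x)=K(x)+2\varepsilon\, e^{-\frac12\left(\frac{x}{\varepsilon}+\frac14\right)^2}.$$
For $u\neq0$, as $\varepsilon\to0$,
$$p'(\varepsilon u)\to \mathbf 1_{u>0}-2\left(u+\tfrac14\right)e^{-\frac12(u+\frac14)^2}.$$
The limit has signs $+,-,+,-$ at $u=-1,-\frac18,\frac18,\frac34$. Also $p'(\frac12)>0>p'(2)$ for small $\varepsilon$. So these two components give three modes. The example uses the corner of $K$ at the origin, and theorem 2.2 needs a different mechanism.

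### 2.2 The bound holds for $\mathcal G$

We use the idea of Carreira-Perpiñán and Williams of building the mixture by alternately planting a component and blurring. They plant a delta function, which visibly adds at most one mode. We plant the density of $AE$, which changes the function everywhere. The induction therefore needs a stronger count, in which different modes may be exposed by different exponential perturbations.

We work with sequences $v:\mathbb Z\to\mathbb R$, which stand for the derivative of the mixture. Blurring is the operator $(Bv)(j)=\frac12(v(j)+v(j+1))$.

Let $\mathcal P$ be the cone of finite nonnegative combinations of the sequences $j\mapsto q^j$ with $q>0$. Let $\mathcal P_+$ and $\mathcal P_-$ be the subcones that use only $q>1$ and only $q<1$, respectively. Put $\mathcal E=\mathcal P_+-\mathcal P_-$. Every member of $\mathcal E$ is nondecreasing. Since $B$ multiplies $q^j$ by $(1+q)/2$, it is invertible on the span of $\mathcal P$, and its inverse preserves $\mathcal P$ and $\mathcal E$.

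A *chain of length $k$* for $v$ consists of integers $x_1<y_1<\dots<x_k<y_k$ and sequences $e_1,\dots,e_k\in\mathcal E$ such that
$$(v+e_i)(x_i)>0>(v+e_i)(y_i)\quad(i\le k),\qquad e_i-e_{i+1}\in\mathcal P\quad (i<k).$$
Let $\nu(v)$ be the supremum of the lengths of chains.

**Lemma 2.4.**

1. $\nu(0)=0$.
2. $\nu(Bv)\le\nu(v)$.
3. *Suppose $d(j)=\ell(j)$ for $j<j_0$ and $d(j)=-r(j)$ for $j>j_0$, where $\ell\in\mathcal P_+$, $r\in\mathcal P_-$ and $d(j_0)$ is arbitrary. Then $\nu(v+d)\le\nu(v)+1$.*

*Proof.* Part 1 holds because members of $\mathcal E$ are nondecreasing.

For part 2, take a chain for $Bv$ and put $\tilde e_i=B^{-1}e_i$. Since $Bv+e_i=B(v+\tilde e_i)$, there are $x_i'\in\{x_i,x_i+1\}$ and $y_i'\in\{y_i,y_i+1\}$ with
$$(v+\tilde e_i)(x_i')>0>(v+\tilde e_i)(y_i').$$
We have $x_i'\le y_i'\le x_{i+1}'$. The first inequality is strict because the signs differ. Equality in the second would give a point at which $v+\tilde e_i<0<v+\tilde e_{i+1}$, contradicting $\tilde e_i-\tilde e_{i+1}\in\mathcal P$. So we have a chain for $v$ of the same length.

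For part 3, take a chain for $v+d$. At most one of its intervals $[x_i,y_i]$ contains $j_0$, and we discard that interval. Replace $e_i$ by $e_i+\ell$ for the intervals to the left of $j_0$, and by $e_i-r$ for those to the right. Consecutive differences remain in $\mathcal P$, since $\ell+r\in\mathcal P$. The result is a chain for $v$. □

*Proof of theorem 2.1.* An upper bound on the number of modes passes to pointwise limits. By blurring slightly, we may assume that every $\sigma_m>0$. By approximating in law, we may then assume that each $A_m$ takes finitely many values, all nonzero.

Let $C_m$ be the right-continuous density of $A_mE$. It is bounded and may jump at 0. It is a nonnegative combination of increasing exponentials on $x<0$, and of decreasing exponentials on $x\ge0$. For $h>0$ and mixing weights $\pi_m$, put
$$n_m=\lfloor4\sigma_m^2/h^2\rfloor,\qquad c_m(j)=C_m(jh-\mu_m-n_mh/2),\qquad f_h=\sum_{m=1}^M\pi_mB^{n_m}c_m .$$
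Then $(B^{n_m}c_m)(j)=\mathbb E\,C_m(jh-\mu_m+h(S-n_m/2))$, where $S$ is binomial with parameters $n_m$ and $\frac12$. By the central limit theorem, $f_h(\lfloor x/h\rfloor)$ tends to the mixture $p(x)$ for every $x$.

Write $\Delta f(j)=f(j+1)-f(j)$. Each $\pi_m\Delta c_m$ has the form required in part 3 of the lemma. We obtain $\Delta f_h$ from 0 by adding these $M$ sequences in decreasing order of $n_m$, applying a power of $B$ after each. Hence $\nu(\Delta f_h)\le M$.

If $p$ has at least $k$ modes, then for small $h$ the sequence $\Delta f_h$ has a chain of length $k$ with all $e_i=0$. Thus $k\le M$. □

## 3 Related results

### 3.1 Scale space and total positivity

Gaussian blurring creates no modes in one dimension (Silverman, 1981; Yuille and Poggio, 1986). The same is true of convolution with any Pólya frequency function (Karlin, 1968). This gives the mode bound for translates of one such kernel at a common scale, but not for different scales or shapes. The non-crossing argument in lemma 2.4 is in the tradition of Karlin and McGregor (1959). Kalai et al. (2010) use planting and blurring to count the zeros of signed sums of Gaussians.

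### 3.2 Other kernels

Kemperman (1991) characterises the families whose mixtures all have at most a fixed number of modal intervals. Došlá (2009) gives bimodality criteria for two components from several standard families.

The strongest extension known to us for arbitrary $M$ and arbitrary scales is due to Duan (2026) and Oliveira (2026). They prove a conjecture of Gabrielov et al. (2007): a nonzero sum of $M$ terms $w_m((x-\mu_m)^2+\sigma_m^2)^{-\alpha}$, with $\alpha>0$, has at most $2M-1$ critical points. So Student $t$ mixtures with common degrees of freedom obey the mode bound.

That family lies outside $\mathcal G$. A member of $\mathcal G$ is entire if $\sigma>0$, and is convex on each side of $\mu$ if $\sigma=0$. The Student $t$ and logistic densities have neither property.

### 3.3 Bell-shaped functions

Let $G_t$ be the centred Gaussian density of variance $t$. A density $K$ that vanishes at infinity is *weakly bell-shaped* if $(K*G_t)^{(j)}$ changes sign exactly $j$ times, for all $j\ge0$ and $t>0$.

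Building on Kwaśnicki (2020), Kwaśnicki and Simon (2022, corollary 1.9) prove that such a function is a convolution of two factors. One is a Pólya frequency function, possibly a point mass. The other is absolutely monotone on $(-\infty,0)$ and completely monotone on $(0,\infty)$, with a possible atom at 0. By Bernstein's theorem, the second factor is the law of some $AE$. We use their result in the following form.

**Theorem 3.1 (Kwaśnicki and Simon).** *If the density $K$ is weakly bell-shaped, then for imaginary $s$*
$$\int e^{sx}K(x)\,dx=L(s)\stackrel{\rm def}{=}e^{\gamma s+\beta s^2}\,R(s)\prod_j\frac{e^{-\alpha_js}}{1-\alpha_js},\qquad R(s)=\mathbb E\frac1{1-As}. \tag{2}$$
*Here $\gamma\in\mathbb R$, $\beta\ge0$, $A$ is a real random variable, and $(\alpha_j)$ is a possibly empty sequence of nonzero reals with $\sum\alpha_j^2<\infty$.*

The class $\mathcal G$ consists of the densities that admit (2) with an empty product.

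## 4 Constructing extra modes

We first show that $n$ Gaussians can imitate a polynomial of degree $2n$ with negative leading coefficient. Adding such a polynomial produces extra modes unless $K$ is weakly bell-shaped. If $K$ is weakly bell-shaped but lies outside $\mathcal G$, we add a polynomial and one further Gaussian.

### 4.1 A polynomial of degree $2n$ costs $n$ components

For $n\ge1$, let $\mathcal Q_n$ be the set of real polynomials of degree $2n$ with negative leading coefficient. Let $\mathcal Q_0$ be the constants.

**Lemma 4.1.** *On any compact interval, each $Q\in\mathcal Q_n$ can be uniformly approximated by a constant plus a positive combination of $n$ Gaussians.*

*Proof.* By induction on $n$, the case $n=0$ being trivial. Write $G=G_1$, and let $t_0$ be a point where $G^{(2n-2)}$ attains its maximum, which is positive. Then $G^{(2n-1)}(t_0)=0$. Differentiating $G'=-xG$ gives
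$$G^{(2n)}(t_0)=-(2n-1)G^{(2n-2)}(t_0)<0.$$
Choose $c<0$ and $b$ so that $Q-c(x-b)^{2n}$ has degree at most $2n-2$. Put $w=c\,(2n)!/G^{(2n)}(t_0)>0$. By Taylor's theorem,
$$w\sigma^{2n}G\Big(t_0+\frac{x-b}{\sigma}\Big)=c(x-b)^{2n}+Q_\sigma(x)+O(1/\sigma).$$
Here $Q_\sigma$ has degree $2n-2$, and its leading coefficient tends to $+\infty$ with $\sigma$. For large $\sigma$, subtracting this Gaussian from $Q$ therefore leaves a member of $\mathcal Q_{n-1}$ and an arbitrarily small error. Fix such a $\sigma$ and apply the induction hypothesis. □

### 4.2 Orthogonality forces modes

Let $\Pi_d$ denote the real polynomials of degree at most $d$.

**Lemma 4.2.** *Let $f\not\equiv0$ be continuous, integrable and of bounded variation, and let $D,m\ge1$. Let $W>0$ be continuous, with $x^{D+2m-1}W$ bounded and $x^{2D+2m-2}W$ integrable. Suppose that a subspace $V\subset\Pi_{D+2m-1}$ of dimension $2m$ satisfies*
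$$\int pW\,df=0\quad\text{and}\quad\int pqW\,dx=0\qquad\text{for all }p\in V,\ q\in\Pi_{D-1}.$$
*Then for some $n$ and some $Q\in\mathcal Q_n$, the function $f+Q$ has at least $n+m+1$ modes.*

*Proof.* Say that a function has at least $r$ *turns* if its increments along some $x_0<\dots<x_{r+1}$ alternate strictly in sign. A continuous function with exactly $r$ turns is alternately nondecreasing and nonincreasing on $r+1$ consecutive intervals that cover $\mathbb R$.

The Gram matrix of $\Pi_{D-1}$ for the weight $W$ is nonsingular. So there is $Q\in\Pi_D$ such that $F=f+Q$ satisfies $\int pW\,dF=0$ for all $p\in\Pi_{D-1}$. By hypothesis the same holds for $p\in V$. These two spaces are orthogonal and their dimensions add to $D+2m$, so the identity holds on all of $\Pi_{D+2m-1}$.

The measure $dF$ is nonzero and has no atoms. If $F$ had fewer than $D+2m$ turns, some nonzero $p\in\Pi_{D+2m-1}$ would satisfy $p\,dF\ge0$, and then $\int pW\,dF>0$. Hence $F$ has at least $D+2m$ turns.

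After a small perturbation, $Q$ has degree exactly $D$. Now add $\varepsilon x^{D+1}$, with $\varepsilon$ small and of either sign. This preserves the signs of any given finite set of nonzero increments, and it reverses the infinite limit of $F$ at one end of the line. So we gain one turn as the degree rises by one. Doing this once or twice, we reach $Q\in\mathcal Q_n$ such that $f+Q$ has at least $2n+2m$ turns.

Since $f+Q\to-\infty$ at both ends, the alternating sequence can be extended to begin with a rise and end with a fall. It then has at least $2n+2m+1$ turns, which give $n+m+1$ modes. □

### 4.3 Densities that are not weakly bell-shaped

A density with only one mode is first nondecreasing and then nonincreasing. In particular it has bounded variation and vanishes at infinity.

**Proposition 4.3.** *Let $K$ be a continuous density. Either $K+Q$ has at least $n+2$ modes for some $n\ge0$ and $Q\in\mathcal Q_n$, or $K$ is unimodal and weakly bell-shaped.*

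*Proof.* Suppose the first alternative fails. Taking $n=0$ shows that $K$ is unimodal, with a maximum at some $x^*$. Put $u_j(x,t)=(K*G_t)^{(j)}(x)$ for $t>0$.

*All zeros of $u_j(\cdot,t)$ are simple.* For $j=0$ there are no zeros. Suppose that $u_{D+1}=u_{D+2}=0$ at $(x_0,t)$, with $D\ge0$. Let $W(x)=G_t(x-x_0)$, and let $H_k$ be the Hermite polynomials orthogonal for $W$. The two equations say that
$$\int H_DW\,dK=\int H_{D+1}W\,dK=0 .$$
For $D=0$ this is impossible, because $(x-x^*)\,dK$ is a nonzero nonpositive measure. For $D\ge1$, lemma 4.2 with $m=1$ gives the first alternative.

*No $u_j(\cdot,t)$ has a positive local minimum or a negative local maximum.* Suppose there is a positive local minimum at $(x_0,t_0)$. The zeros of $u_{j+1}$ are simple, so the minimum continues along a curve $x(t)$ on which $u_{j+1}=0$ and $u_{j+2}>0$. By the heat equation,
$$\frac d{dt}\,u_j(x(t),t)=\tfrac12u_{j+2}(x(t),t)>0 .$$
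The curve therefore stays in $\{t\ge t_0,\ u_j\ge u_j(x_0,t_0)\}$. This set is compact because $K$ is integrable. But the implicit function theorem applies at every limit point of the curve, so the curve extends to all $t\ge t_0$. This is a contradiction. The other case is symmetric.

Now suppose that $u_j(\cdot,t)$ has exactly $j$ zeros. It vanishes at infinity, so it has a critical point in each of the $j+1$ complementary intervals. By the two facts above, it has only one in each, and none at its zeros. So $u_{j+1}(\cdot,t)$ has exactly $j+1$ zeros, all simple. Induction on $j$ completes the proof. □

### 4.4 Weakly bell-shaped densities outside $\mathcal G$

In this subsection $K$ is unimodal and satisfies (2). Write $s=a+i\lambda$ with $\lambda>0$. Formula (2) defines $L$ on this half-plane, where
$$\operatorname{Im}\,(sR(s))=\lambda\,\mathbb E|1-As|^{-2}>0,\qquad |R(s)|\le|s|/\lambda. \tag{3}$$
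So $L=e^\chi$, where, with principal logarithms,
$$\chi(s)=\gamma s+\beta s^2+\log(sR(s))-\log s-\sum_j\big(\log(1-\alpha_js)+\alpha_js\big).$$

We look for a Gaussian whose transform $we^{\mu s+\tau s^2}$, with $w,\tau>0$, cancels both $L$ and $L'$ at one point. Matching logarithmic derivatives requires $\mu+2\tau s=\chi'(s)$, and this gives $\tau>0$ exactly when $\operatorname{Im}\chi'(s)>0$. The phases of the two transforms then differ by
$$\Theta(s)\stackrel{\rm def}{=}\operatorname{Im}\chi(s)-\lambda\operatorname{Re}\chi'(s),$$
which we want to equal $\pi$.

**Lemma 4.4.** *Suppose $K\notin\mathcal G$. After replacing $K(x)$ by $K(-x)$ if necessary, there is a segment $I$ in the upper half-plane on which $\operatorname{Im}\chi'>0$ and $|\Theta-\pi|<1$, and at whose ends $\Theta-\pi$ has opposite signs.*

*Proof.* By (3), $\arg(sR(s))$ is the Poisson integral of a function $\pi\vartheta$ with $0\le\vartheta\le1$. The other arguments in $\operatorname{Im}\chi$ are Poisson integrals of step functions. All these boundary values add up to $\pi\varphi$, where
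$$\varphi(y)=\begin{cases}\vartheta(y)+\#\{j:0<1/\alpha_j<y\},&y>0,\\ \vartheta(y)-1-\#\{j:y<1/\alpha_j<0\},&y<0.\end{cases}$$
This function is locally bounded. Also $\int|\varphi(y)|(1+|y|)^{-3}dy<\infty$, since $\sum\alpha_j^2<\infty$.

Suppose first that $|\varphi|\le1$ almost everywhere. Then there are at most two $\alpha_j$. Put $\tilde R(s)=R(s)/\prod_j(1-\alpha_js)$. The argument of $s\tilde R(s)$ is the Poisson integral of $\pi(\varphi+\mathbf 1_{y<0})$, so it lies in $[0,\pi]$. Hence $H(z)=\tilde R(-1/z)/z$ has nonpositive imaginary part on the upper half-plane, and $iyH(iy)\to1$ as $y\to\infty$.

By Nevanlinna's representation, $H(z)=\int(z-x)^{-1}\rho(dx)$ for a probability measure $\rho$. Thus $\tilde R(s)=\mathbb E(1-\tilde As)^{-1}$, where $-\tilde A$ has law $\rho$. This gives (2) with an empty product, contrary to $K\notin\mathcal G$.

Reflecting $K$ replaces $\varphi(y)$ by $-\varphi(-y)$. So we may assume that $\varphi>1$ on a set of positive measure. Some $\alpha_j$ is then positive. Let $y_0$ be the least positive $1/\alpha_j$. Then
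$$(\varphi(y)-1)(y-y_0)\ge0, \tag{4}$$
with strict inequality on a set of positive measure.

By the Cauchy–Riemann equations, $\Theta=(1-\lambda\partial_\lambda)\operatorname{Im}\chi$ and $\operatorname{Im}\chi'=\partial_a\operatorname{Im}\chi$. The first operator annihilates $\lambda$ and $a\lambda$. It turns the Poisson kernel into
$$k_s(y)=\frac{2\lambda^3}{\pi(\lambda^2+(y-a)^2)^2},$$
a probability density with mean $a$. The second operator turns the Poisson kernel into $(y-a)k_s(y)/\lambda^2$. Differentiating term by term gives
$$\Theta(s)-\pi=\pi\int(\varphi-1)\,k_s\,dy,\qquad \operatorname{Im}\chi'(s)=2\beta\lambda+\frac\pi{\lambda^2}\int(\varphi-1)(y-a)\,k_s\,dy. \tag{5}$$
Wherever $\Theta=\pi$, the first integral vanishes, so we may replace $y-a$ by $y-y_0$ in the second. By (4), $\operatorname{Im}\chi'>0$ at every such point.

As $\lambda\to0$ we have $\Theta(a+i\lambda)\to\pi\varphi(a)$ at each Lebesgue point of $\varphi$. Since $\varphi\le0$ on the negative axis, $\Theta-\pi$ takes both signs. Join two points of opposite sign by a segment. By real analyticity, $\Theta-\pi$ changes sign at an isolated zero on it. A short subsegment around that zero is the required $I$. □

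The integral defining $L$ may diverge off the imaginary axis. We therefore use the approximants
$$L_N^f(s)=\int f(x)\,(1-sx/N)^{-N}dx,$$
which exist for every integrable $f$ and nonreal $s$. The device is a form of Post–Widder inversion (Widder, 1941), on which the proof of theorem 3.1 also draws.

**Lemma 4.5.** *If $K$ satisfies (2), then $L_N^K\to L$ locally uniformly on the upper half-plane. For Gaussians the convergence is also uniform over compact sets of means and variances.*

*Proof.* The gamma integral and Fubini's theorem give
$$L_N^K(s)=\frac{N^N}{\Gamma(N)}\int_0^{i\infty}(z/s)^{N-1}e^{-Nz/s}L(z)\,\frac{dz}s .$$
Fix $b>1$. Move the contour to the segment $[0,bs]$ followed by the upward vertical ray from $bs$. This is legitimate because $L$ is bounded between the two contours. Indeed, $R$ is bounded there by (3), while the remaining factor in (2) is holomorphic near 0 and its modulus does not increase with $\operatorname{Im}z$.

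The segment contributes $\mathbb E[L(sY_N);\,Y_N\le b]$, where $Y_N$ is gamma distributed with mean 1 and variance $1/N$. This tends to $L(s)$.

On the ray, $u=z/s$ satisfies $\operatorname{Re}u\ge b$ and $|u|\le(|s|/\lambda)\operatorname{Re}u$. For $b$ large enough, $e|u|e^{-\operatorname{Re}u}\le e^{-\operatorname{Re}u/2}$ there. Since $N^N/\Gamma(N)\le Ne^N$, the ray contributes $O(e^{-Nb/2})$. All these bounds are uniform in the stated sense. □

**Proposition 4.6.** *Let $K\notin\mathcal G$ be a continuous, unimodal, weakly bell-shaped density. Then there are a Gaussian $g$, a weight $w>0$, an integer $n$ and $Q\in\mathcal Q_n$ such that $K+wg+Q$ has at least $n+3$ modes.*

*Proof.* The statement is invariant under reflection, so take $I$ from lemma 4.4. For $s\in I$ and complex $z$ with $|\operatorname{Re}z|,|\operatorname{Im}z|\le\varepsilon$, define real $\mu,\tau$ by
$$\mu+2\tau s=\chi'(s)+z.$$
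For small $\varepsilon$ we have $\tau>0$ throughout. Let $g$ be the Gaussian with mean $\mu$ and variance $2\tau$. On this three-dimensional box consider
$$(s,z)\longmapsto\left(\frac{(L_N^g)'(s)}{L_N^g(s)}-\frac{(L_N^K)'(s)}{L_N^K(s)},\ \ \operatorname{Arg}\Big(-\frac{L_N^K(s)}{L_N^g(s)}\Big)\right)\in\mathbb C\times\mathbb R,$$
where the derivative is taken with $g$ fixed. By lemma 4.5, this map is continuous for large $N$ and converges uniformly to
$$(z,\ \Theta(s)-\pi-\lambda\operatorname{Re}z).$$
For small $\varepsilon$, each of the three real coordinates of the limit has opposite strict signs on the corresponding pair of faces. By the Poincaré–Miranda theorem, the map has a zero for some large $N\ge3$.

At that zero put $w=-L_N^K(s)/L_N^g(s)>0$ and $f=K+wg$. Then $L_N^f$ and its derivative vanish at $s$. With $\zeta=N/s$, this means that $\int(x-\zeta)^{-j}f\,dx=0$ for $j=N,N+1$. Integration by parts gives
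$$\int(x-\zeta)^{-j}\,df=0,\qquad j=N-1,\ N.$$

Let $W=|x-\zeta|^{-2N}$. Let $V$ be spanned by the real and imaginary parts of $(x-\zeta)^{-j}/W$ for these two values of $j$. They are polynomials of degree at most $N+1$. They are linearly independent, as one sees from the poles of $(x-\zeta)^{-j}$ and $(x-\bar\zeta)^{-j}$.

For $q\in\Pi_{N-3}$ we have $\int q(x)(x-\zeta)^{-j}dx=0$, by closing the contour in the half-plane that does not contain $\zeta$. So lemma 4.2 applies with $D=N-2$ and $m=2$. □

*Proof of theorem 2.2.* By propositions 4.3 and 4.6, there are $n$ and $Q\in\mathcal Q_n$ such that either $K+Q$ has at least $n+2$ modes, or $K+wg+Q$ has at least $n+3$ modes. By lemma 4.1, we can replace $Q$ by a positive combination of $n$ Gaussians without losing these modes. The resulting mixture has $n+1$ components in the first case and $n+2$ in the second. □

## 5 Application to mixtures of a single kernel

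Any smooth unimodal kernel can replace the Gaussians of lemma 4.1, provided we work periodically. For such a kernel put
$$P_{\mu,\sigma}(x)=\sum_{k\in\mathbb Z}\sigma^{-1}K\big((x-\mu-2\pi k)/\sigma\big).$$
The series converges locally uniformly because $K$ has monotone integrable tails. Its Fourier coefficients are $e^{-ij\mu}\hat K(j\sigma)/2\pi$. The choice of scale below is the classical device of Pólya peaks.

**Lemma 5.1.** *Let $K$ be smooth and unimodal. Every real trigonometric polynomial $T$ of degree at most $n$ can be uniformly approximated by a constant plus a positive combination of at most $n$ functions $P_{\mu,\sigma}$.*

*Proof.* By induction on $n$. We may assume that $n\ge1$ and that the coefficient $t_n$ of $e^{inx}$ in $T$ is nonzero. For large $r$, let $\xi_r>0$ maximise $\xi^r|\hat K(\xi)|$, and put $\sigma=\xi_r/n$. Choose $w>0$ and $\mu$ so that the $n$th Fourier coefficient of $wP_{\mu,\sigma}$ is $t_n$.

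For $j>n$, the $j$th coefficient then has modulus at most $|t_n|(n/j)^r$. The sum of these bounds tends to 0 as $r\to\infty$. So $T-wP_{\mu,\sigma}$ is a trigonometric polynomial of degree at most $n-1$, up to an arbitrarily small error. Fix $r$ and apply the induction hypothesis. □

The next result needs no tail assumption.

**Theorem 5.2.** *The conclusion of theorem 2.3 holds for every smooth density that is not weakly bell-shaped.*

*Proof.* A smooth density vanishes at infinity. If $K$ has two or more modes, widely separated translates therefore give $2M$ modes. So assume that $K$ is unimodal. By proposition 4.3, $K+Q$ has at least $n+2$ modes for some $Q\in\mathcal Q_n$.

The function
$$T_\delta(x)=\cos^{2n}(x/2)\;Q\big(2\tan(x/2)/\delta\big)$$
is a trigonometric polynomial of degree at most $n$. As $\delta\to0$,
$$\delta P_{0,\delta}(\delta y)+T_\delta(\delta y)\to K(y)+Q(y).$$
Fix a small $\delta$ and apply lemma 5.1 to $T_\delta$. We obtain a positive combination $f$ of at most $n+1$ components such that $\sum_{k\in\mathbb Z}f(x-2\pi k)$ has $n+2$ modes, witnessed by points in $(-\pi,\pi)$.

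For some $N_0$, every partial sum that includes all $|k|\le N_0$ satisfies the same strict inequalities at those points. Hence $\sum_{k=1}^Nf(x-2\pi k)$ has at most $(n+1)N$ components and at least $(n+2)(N-2N_0)$ modes. Further components of sufficiently small weight destroy none of these modes. So any positive $c<1/(n+1)$ will do. □

*Proof of theorem 2.3.* By theorem 5.2, it suffices to show that $K$ is not weakly bell-shaped. If it were, then by (2) it would be the density of
$$\gamma+\sqrt{2\beta}\,Z+AE+\sum_j\alpha_j(E_j-1),$$
with all the variables independent and each $E_j$ standard exponential. If a sum of independent variables has all its exponential moments, then so does each summand. This excludes every $\alpha_j$ and forces $A=0$ almost surely. Then $K$ is Gaussian, a contradiction. □

Theorem 2.3 applies, for example, to every infinitely differentiable kernel of compact support, to $K\propto e^{-x^4}$, and to every skew-normal kernel with nonzero skewness.

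## 6 Conclusion

Among continuous densities, the one-dimensional theorem of Carreira-Perpiñán and Williams extends to the components $\mu+\sigma Z+AE$ and to no larger class. For location-scale mixtures of a single smooth kernel, the Gaussian alone obeys the bound if all exponential moments are finite, while an infinite-dimensional family obeys it once exponential tails are allowed.

Two questions remain open. Our proof of theorem 2.2 gives no explicit bound on the number of Gaussians needed. And we have not classified all smooth kernels that obey the bound when mixed only with their own translates and rescalings. Membership of $\mathcal G$ is sufficient and weak bell shape is necessary, with the Student $t$ kernels showing that the first condition is not necessary.

## References

C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. *Information and Inference*, 9(3):587–600, 2020.

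M. Á. Carreira-Perpiñán and C. K. I. Williams. On the number of modes of a Gaussian mixture. Manuscript, Feb. 7, 2003.

Š. Došlá. Conditions for bimodality and multimodality of a mixture of two unimodal densities. *Kybernetika*, 45(2):279–292, 2009.

X. Duan. Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376, 2026.

H. Edelsbrunner, B. T. Fasy, and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.*, 49:797–822, 2013.

A. Gabrielov, D. Novikov, and B. Shapiro. Mystery of point charges. *Proc. London Math. Soc.*, 95:443–472, 2007.

A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. In *Proc. 42nd ACM Symposium on Theory of Computing*, pages 553–562, 2010.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

S. Karlin and J. McGregor. Coincidence probabilities. *Pacific J. Math.*, 9:1141–1164, 1959.

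J. H. B. Kemperman. Mixtures with a limited number of modal intervals. *Annals of Statistics*, 19(4):2120–2144, 1991.

M. Kwaśnicki. A new class of bell-shaped functions. *Trans. Amer. Math. Soc.*, 373:2255–2280, 2020.

M. Kwaśnicki and T. Simon. Characterisation of the class of bell-shaped functions. *Math. Z.*, 301:2659–2683, 2022. arXiv:1910.07752.

G. Oliveira. Critical points of point charge potentials along lines. arXiv:2609.00336, 2026.

W. J. Reed and M. Jorgensen. The double Pareto-lognormal distribution: a new parametric model for size distributions. *Comm. Statist. Theory Methods*, 33(8):1733–1753, 2004.

B. W. Silverman. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society, B*, 43(1):97–99, 1981.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

A. L. Yuille and T. A. Poggio. Scaling theorems for zero crossings. *IEEE Trans. on Pattern Anal. and Machine Intel.*, 8(1):15–25, 1986.
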